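\documentclass[letterpaper]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NP}{\mathit{NP}}
\newcommand{\RP}{\mathit{RP}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tup}[1]{\langle #1 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\CoS}{\mathit{CoS}}
\newcommand{\pay}{\mathit{pay}}
\newcommand{\val}{\mathit{val}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{PAC Stabilizing Cooperative Games\\ Below the Cost of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balcan, Procaccia and Zick showed that random samples from any cooperative game suffice to find a payoff that a new coalition blocks with probability at most $\eps$, and that costs no more than satisfying every coalition. We strengthen the bound on the cost. Our algorithm pays no more than the cheapest payoff that is itself blocked with probability at most $\eta$, even if an $\eta$ fraction of the observed values are wrong. For uniformly random coalitions $\eta=\Omega(\eps/\log(2/\eps))$, whatever the game and the number of players $n$; repeated constraint sampling gives only $\eta=\tilde O(\eps/n)$. For an arbitrary distribution $\eta=\Omega(\eps/(\kappa+\log(2/\eps)))$, where $\kappa$ is its max-divergence from a balanced product distribution. The algorithm is deterministic, runs in polynomial time, and retains the original guarantees with $O((n+\log\frac1\delta)/\eps)$ samples. We also show that some dependence on the distribution is necessary unless $\NP=\RP$.
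\end{abstract}

\section{Introduction}
In a cooperative game, every coalition $S$ of the players $N=\{1,\dots,n\}$ can earn a value $v(S)$ on its own. A coalition that is paid less than this in total \emph{blocks} the payoff. An authority that wants to keep the players together must therefore satisfy $2^n$ constraints, most of which it will never observe.

Balcan, Procaccia and Zick~\cite{bpz} proposed to satisfy only the coalitions that are likely to form. The authority sees the values of $m$ coalitions drawn from an unknown distribution $\cD$, and seeks a payoff that the next coalition blocks with probability at most $\eps$. Their main theorem \cite[Theorem~3.1]{bpz} says that this is possible in every game: it is enough to compute the cheapest payoff that satisfies polynomially many samples. The total payment is at most $v(N)$ plus the \emph{cost of stability}, the least subsidy with which all coalitions can be satisfied.

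The two halves of this guarantee do not match. Rare coalitions are ignored when we measure stability, yet they may determine the payment. Suppose that a firm rewards its project teams, and that one team in a thousand has an enormous outside option, or is recorded as having one by mistake. A manager who accepts a one percent risk of objection has no reason to fund these teams. But a large firm needs many samples, so some of these teams will appear in the data, and the sampled program will pay them in full.

It is more natural to compare the payment with $\pay_\eta$, the least total of a payoff that is blocked with probability at most $\eta$. The larger $\eta$ is, the stronger the comparison, and $\eta=\eps$ is the most one could ask for. The theorem of~\cite{bpz} is the case $\eta=0$. Going further means deciding which samples to disregard, which is a nonconvex problem. We ask how large $\eta$ can be for a polynomial-time algorithm.

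\subsection{Our Contribution}
In Section~\ref{sec:main} we give a deterministic polynomial-time algorithm whose output is blocked with probability at most $\eps$ and costs at most $\pay_\eta$, for
\[
\eta=\Omega\left(\frac{\eps}{\kappa+\log(2/\eps)}\right)
\]
(Theorem~\ref{thm:main}). Here $\kappa$ measures how far $\cD$ is from a product distribution whose marginals are bounded away from $0$ and $1$. It is $0$ for the uniform distribution, $O(\log n)$ for uniformly random coalitions of a fixed size such as $n/3$, and never more than $n\ln 2$. The algorithm does not need to know $\kappa$. The game is arbitrary, the payment bound has no multiplicative or additive slack, and each observed value may be wrong with probability $\eta$. For every distribution, the algorithm also has the guarantees of~\cite{bpz} with the best known order of sample complexity.

The main step is a way to draw a correct conclusion from many violated constraints, a few of which should be ignored. We reweight these constraints so that their sum is a valid cutting plane, provided that the fraction to be ignored is $O(1/k)$. Here $k$ counts only the directions in which the violated constraints are nearly degenerate. We show that $k=O(\kappa+\log(2/\eps))$, however large $n$ is.

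In Section~\ref{sec:hard} we show that the distribution has to enter the bound. Unless $\NP=\RP$, no constant $\eta>0$ can be achieved for all distributions, or even for those with $\kappa\le n^{\alpha}$.

\subsection{Related Work}
Later work on the theorem of~\cite{bpz} has concentrated on the number of samples. Balkanski, Syed and Vassilvitskii~\cite{bsv} independently proved a version for games with a nonempty core, using $O((n+\log\frac1\delta)/\eps^2)$ samples, and Yan and Procaccia~\cite{yp} treated the least core. Jha and Zick~\cite{jz} obtained $O((n\log\frac1\eps+\log\frac1\delta)/\eps)$, and the scenario bound of Campi and Garatti~\cite{cg08} gives $O((n+\log\frac1\delta)/\eps)$. All of these results impose every sampled constraint.

Computing $\pay_\eta$ is a chance-constrained linear program, and we know of three general approaches to it. First, one can discard an optimal set of samples~\cite{la,cg11,calafiore}. This allows $\eta$ close to $\eps$, but finding that set is $\NP$-hard. Second, Xie and Ahmed~\cite{xa} give an efficient method for covering constraints that loses a constant factor in the risk and another in the cost. It may thus ask for a subsidy proportional to $v(N)$ where none is needed. Third, one can solve the sampled program on many batches of about $n/\eps$ samples, hoping that one batch has no outlier, in the spirit of~\cite{kl,bk}. This preserves the cost, but polynomially many batches only reach $\eta=O(\eps\log(n/\eps)/n)$. Our bound is better whenever $\kappa+\log(2/\eps)=o(n/\log(n/\eps))$.

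Agnostic learning of halfspaces reduces to our problem, with a game in which the value of a coalition depends only on its size (see Section~\ref{sec:hard}). For halfspaces under the uniform distribution on the hypercube, Chandrasekaran et al.~\cite{cksv} achieved error $\mathit{opt}^{\Omega(1)}+\eps$ in fully polynomial time, and this was recently improved to $\tilde O(\mathit{opt})+\eps$~\cite{nearopt}. In a general game each coalition brings its own arbitrary right-hand side, and we know of no reduction in the other direction.

Our reweighting is a partial version of Forster's transform~\cite{forster}. The full transform was used for noisy halfspaces by Diakonikolas, Kane and Tzamos~\cite{dkt}, and for centerpoints by Cherapanamjeri~\cite{chera}. Capping leverage scores by reweighting few rows is an idea of Cohen et al.~\cite{cohen}. These methods treat all $n$ directions alike; our addition is a potential that charges only for the degenerate ones. We also use the counting argument of Clarkson and Shor~\cite{cs}, and nets built by random rounding as in Livshyts~\cite{livshyts}.

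\section{Preliminaries}
\subsection{Cooperative Games}
A game $\cG=\tup{N,v}$ has a characteristic function $v:2^N\to\Q_+$ with $v(\emptyset)=0$. A \emph{payoff} is a vector $\vec x\in\R^n_+$, and $x(S)=\sum_{i\in S}x_i$. The cost of stability $\CoS(\cG)$~\cite{cos} is the least $\Delta\ge0$ such that some payoff of total $v(N)+\Delta$ has $x(S)\ge v(S)$ for all $S$. It is zero exactly when the core is nonempty.

Given a distribution $\cD$ on $2^N$, a payoff is \emph{$\eps$-probably stable} if $\Pr_{S\sim\cD}[x(S)<v(S)]\le\eps$. We define
\[
\pay_\eta(\cG,\cD)=\min\{x(N)\mid \vec x\in\R_+^n\text{ is $\eta$-probably stable}\}.
\]
This is nonincreasing in $\eta$, and $\pay_0(\cG,\cD)\le v(N)+\CoS(\cG)$. If $x(N)<v(N)$, the remainder can be handed out in any way without harming stability.

\subsection{Sampled Coalitions}
The algorithm observes i.i.d.\ \emph{reports} $(S_1,y_1),\dots,(S_m,y_m)$, where $S_j\sim\cD$, $y_j\in\Q_+$, and $y_j=0$ if $S_j=\emptyset$. The \emph{noise rate} is $\Pr[y_j\ne v(S_j)]$. Errors may depend on the coalition and may be of any size. The model of~\cite{bpz} has noise rate zero. We write $\vec a_j\in\{0,1\}^n$ for the indicator vector of $S_j$, and say that $\vec x$ \emph{violates} report $j$ if $x(S_j)<y_j$. Running times are measured in the bit length of the input.

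For $\theta\in(0,\frac12]$, a distribution $\mu$ on $2^N$ is \emph{$\theta$-balanced} if it includes each player $i$ independently, with some probability $p_i\in[\theta,1-\theta]$. Let
\[
\kappa_\theta(\cD)=\min_{\mu\ \theta\text{-balanced}}\ \max_{S\subseteq N}\ \ln\frac{\cD(S)}{\mu(S)}.
\]
Taking $\mu$ uniform shows that $0\le\kappa_\theta(\cD)\le n\ln2$. If $\cD$ is a $\theta$-balanced distribution conditioned on any event of probability $q$, then $\kappa_\theta(\cD)\le\ln\frac1q$. In particular, uniformly random coalitions of a fixed size in $[\theta n,(1-\theta)n]$ have $\kappa_\theta(\cD)\le\ln(n+1)$. The bounds in the introduction treat $\theta$ as a constant.

\subsection{Tools}
We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. Besides Helly's theorem and the Chernoff and Hoeffding bounds, we use three standard results.

\paragraph{Talagrand's inequality~\cite{talagrand}:} If $\vec a\in\{0,1\}^n$ has independent coordinates, $\phi:\R^n\to\R$ is convex and $1$-Lipschitz, and $\phi_0$ is a median of $\phi(\vec a)$, then $\Pr[|\phi(\vec a)-\phi_0|\ge t]\le4\euler^{-t^2/4}$.

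\paragraph{Klein's inequality:} If $\psi$ is concave and differentiable on $(0,\infty)$, and $A,A'$ are positive definite, then $\tr\psi(A')\le\tr\psi(A)+\tr(\psi'(A)(A'-A))$.

\paragraph{The ellipsoid method~{\cite[Theorem 3.2.1]{gls}}:} Given a ball in $\R^n$ and a rational $\omega>0$, the method queries a sequence of rational points. Their number and bit length are polynomial in $n$ and the bit length of these data. Each query $\vec x$ is answered with a nonzero rational vector $\vec g$, and the method runs in polynomial time when the answers have polynomial length. For every closed convex subset $K$ of the ball with volume greater than $\omega$, some query has $\tup{\vec g,\vec z-\vec x}<0$ for some $\vec z\in K$.

\section{PAC Stability Below the Cost of Stability}\label{sec:main}
Our main result is the following.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a deterministic polynomial-time algorithm with the following property. Let $\cG$ be any game and $\cD$ any distribution, let $\eps,\delta\in(0,1)$ and $\theta\in(0,\frac12]$ be rational, and let
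\[
\eta=\frac{\theta\eps}{C\left(\kappa_\theta(\cD)+\ln\frac{2}{\theta\eps}\right)},
\qquad
m\ge\frac{C}{\theta\eps}\left(n\ln\frac2\theta+\ln\frac1\delta\right).
\]
Given $\eps$, $\theta$ and $m$ reports with noise rate at most $\eta$, the algorithm outputs a payoff $\vec x^*$ such that:
\begin{enumerate}[(i)]
\item with probability at least $1-\delta$, $\vec x^*$ is $\eps$-probably stable;
\item if all reports are correct, then $x^*(N)\le v(N)+\CoS(\cG)$;
\item with probability at least $1-\delta-\euler^{-\eta m}$, $x^*(N)\le\pay_\eta(\cG,\cD)$.
\end{enumerate}
\end{theorem}

With $\theta=\frac12$ and no noise, parts (i) and (ii) are the theorem of~\cite{bpz} with $O((n+\log\frac1\delta)/\eps)$ samples. The term $\euler^{-\eta m}$ in part (iii) is at most $\delta$ once $m\ge\frac1\eta\ln\frac1\delta$. Under the uniform distribution, $O((n+\log\frac2\eps\log\frac1\delta)/\eps)$ samples suffice for this.

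Throughout the section we write
\[
\kappa=\kappa_\theta(\cD),\qquad c=\theta/1024,\qquad M=\lfloor\eps m/32\rfloor.
\]
For $C$ large enough, the bound on $m$ gives
\begin{equation}\label{eq:M}
M\ge4,\qquad m\le\frac{64M}{\eps},\qquad cM\ge512\left(n\ln\frac{13}{\sqrt c}+\ln\frac2\delta\right).
\end{equation}
We first show that discarding any $M$ reports is safe. The rest of the section is about choosing which ones to discard.

\subsection{Discarding Reports}
For $J\subseteq[m]$, consider the program
\begin{align}
\text{min }& x(N) & \label{lp}\\
\text{s.t. }& x(S_j)\ge y_j & \forall j\in J\notag\\
& x_i\ge0 & \forall i\in N.\notag
\end{align}
It is feasible, and its set of optimal solutions is compact. Let $\val(J)$ be its value and $\vec x^J$ its lexicographically first optimal solution. The next lemma is a form of the sampling-and-discarding bound of~\cite{cg11}. We include a proof that needs no nondegeneracy assumption.

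\begin{lemma}\label{lem:discard}
With probability at least $1-2\cdot9^n\euler^{-\eps m/32}$, the following holds for all $J\subseteq[m]$ with $|J|\ge m-M$: the payoff $\vec x^J$ violates a fresh report with probability at most $\eps/2$.
\end{lemma}
\begin{proof}
Draw $m$ further reports, and let $X=\{\vec x^J\mid J\subseteq[2m]\}$. For $\vec x\in X$, let $\nu(\vec x)$ be the number of reports among all $2m$ that $\vec x$ violates.

Every $\vec x=\vec x^J$ equals $\vec x^{B}$ for some $B\subseteq J$ with $|B|\le n$. Indeed, the payoffs that precede $\vec x$ in the lexicographic order of $(x(N),x_1,\dots,x_n)$ form a convex set, which has no point in common with the intersection of the halfspaces indexed by $J$. These halfspaces all contain $\vec x$, so by Helly's theorem at most $n$ of them already exclude that convex set.

Form $I\subseteq[2m]$ by including each index independently with probability $\frac19$. If $I$ contains $B$ and no report violated by $\vec x$, then $\vec x^I=\vec x$. These events are disjoint for distinct $\vec x$. Since $\euler^{-1/8}\le\frac89$, we get
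\begin{equation}\label{eq:count}
\sum_{\vec x\in X}\euler^{-\nu(\vec x)/8}\le\sum_{\vec x\in X}(8/9)^{\nu(\vec x)}\le9^n.
\end{equation}

Suppose that the conclusion of the lemma fails for some $J$. By the Chernoff bound, $\vec x^J$ violates at least $\eps m/4$ of the further reports with probability at least $1-\euler^{-\eps m/16}\ge\frac12$. In that case some $\vec x\in X$ has $\nu(\vec x)\ge\eps m/4$ and violates at most $\nu(\vec x)/8$ of the first $m$ reports.

To bound the probability of this last event, fix the $2m$ reports and order them at random. This changes neither $X$ nor $\nu$. By Hoeffding's bound for sampling without replacement, a given $\vec x$ has at most $\nu(\vec x)/8$ violations in the first half with probability at most $\euler^{-2(3/8)^2\nu(\vec x)}\le\euler^{-\nu(\vec x)/4}$. By \eqref{eq:count}, the sum of these bounds over all $\vec x$ with $\nu(\vec x)\ge\eps m/4$ is at most $9^n\euler^{-\eps m/32}$.
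\end{proof}

\subsection{Regular Samples}
Since the game is arbitrary, we have no control over which reports a payoff violates. We therefore need properties that hold for all large subsets of the sample at once. For a positive integer $k$, call the sample \emph{$k$-regular} if:
\begin{enumerate}[(R1)]
\item for every $J\subseteq[m]$ with $|J|\ge M/2$, the matrix $\frac1M\sum_{j\in J}\vec a_j\vec a_j^T$ has at most $k$ eigenvalues smaller than $c$;
\item there is a vector $\vec p\in\R^n$ such that, whenever $\|\vec u\|\le1$,
\[
\sum_{j=1}^m\left(|\tup{\vec u,\vec a_j-\vec p}|-\sqrt{ck}\right)_+^2\le\frac{cM}{32}.
\]
\end{enumerate}
Neither condition involves the reported values.

\begin{lemma}\label{lem:regular}
The sample is $k$-regular with probability at least $1-\delta$, provided that
\begin{equation}\label{eq:k}
\frac{ck}{2}\ge\kappa+\ln\frac{2^{15}}{c\eps}.
\end{equation}
\end{lemma}
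\begin{proof}
Let $\mu$ be a $\theta$-balanced distribution with $\cD\le\euler^\kappa\mu$, and let $\vec p$ be its vector of marginals. We show that each condition fails with probability at most $\delta/2$.

\emph{Condition (R1).} First fix a subspace $F\subseteq\R^n$ of dimension at least $k/2$, and let $P$ be the orthogonal projection onto it. Under $\mu$,
\[
\E\|P\vec a\|^2\ge\sum_iP_{ii}\,p_i(1-p_i)\ge\theta k/4.
\]
Let $\phi_0$ be a median of $\|P\vec a\|$. Integrating Talagrand's inequality gives $\E(\|P\vec a\|-\phi_0)^2\le16$, so $\phi_0\ge\frac12\sqrt{\theta k}-4\ge\frac38\sqrt{\theta k}$. Here we used $\theta k=1024ck\ge1024$. Call $\vec a$ \emph{short for $F$} if $\|P\vec a\|^2\le\theta k/16=64ck$. By Talagrand's inequality again, this has probability at most $4\euler^{-\theta k/256}$ under $\mu$, and hence at most $q=4\euler^{\kappa-4ck}$ under $\cD$. By \eqref{eq:M} and \eqref{eq:k}, $4\euler mq/M\le\euler^{-3ck}$. The probability that at least $M/4$ samples are short for $F$ is therefore at most
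\begin{equation}\label{eq:short}
\binom{m}{\lceil M/4\rceil}q^{\lceil M/4\rceil}\le\euler^{-3ckM/4}.
\end{equation}

Next we reduce (R1) to a fixed finite family of subspaces. Suppose that (R1) fails for $J$. Removing indices only lowers the eigenvalues, so we may assume that $|J|=\lceil M/2\rceil$. There is an $n\times k$ matrix $U$ with orthonormal columns and $\sum_{j\in J}\|U^T\vec a_j\|^2\le cMk$. Round each entry of $U$, independently and without bias, to an adjacent multiple of $\sqrt{c/n}$, and call the result $\tilde U$. Then $\|U-\tilde U\|_{\mathrm F}^2\le ck$ always, and $\E\|(U-\tilde U)^T\vec a_j\|^2\le ck$ for each $j$. By the triangle inequality, some outcome satisfies
\[
\sum_{j\in J}\|\tilde U^T\vec a_j\|^2\le4cMk.
\]
At least $k/2$ singular values of $\tilde U$ are at least $\frac12$. Otherwise more than $k/2$ orthonormal vectors $\vec w$ would have $\|(U-\tilde U)\vec w\|>\frac12$, giving $\|U-\tilde U\|_{\mathrm F}^2>k/8>ck$. Let $F$ be the span of the left singular vectors of $\tilde U$ with singular value at least $\frac12$, and let $P$ project onto $F$. Then $\|P\vec a\|\le2\|\tilde U^T\vec a\|$ for all $\vec a$, so $\sum_{j\in J}\|P\vec a_j\|^2\le16cMk$. At most $M/4$ of these terms exceed $64ck$, so at least $M/4$ samples are short for $F$.

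The subspace $F$ is determined by $\tilde U$. Each column of $\tilde U$ is a point of norm at most $2$ in the grid of spacing $\sqrt{c/n}$. The grid cells centered at such points lie in the ball of radius $3$, whose volume is at most $(3\sqrt{2\pi\euler/n})^n$. Hence there are at most $(13/\sqrt c)^{nk}$ possible matrices $\tilde U$. By \eqref{eq:short} and \eqref{eq:M}, (R1) fails with probability at most $(13/\sqrt c)^{nk}\euler^{-3ckM/4}\le\delta/2$.

\emph{Condition (R2).} Fix $\vec u$ with $\|\vec u\|=2$, and let $Y_j$ be the $j$-th summand in (R2). Hoeffding's inequality gives $\Pr_\mu[|\tup{\vec u,\vec a-\vec p}|>t]\le2\euler^{-t^2/2}$. Under $\cD$ we thus have $\Pr[Y_j>t]\le2\euler^{\kappa-ck/2}\euler^{-t/2}$, and
\[
\E\,\euler^{Y_j/4}=1+\int_0^\infty\tfrac14\euler^{t/4}\Pr[Y_j>t]\,dt\le1+2\euler^{\kappa-ck/2}.
\]
By \eqref{eq:M} and \eqref{eq:k}, $2m\euler^{\kappa-ck/2}\le cM/256$. Markov's inequality now gives $\Pr[\sum_jY_j>cM/32]\le\euler^{-cM/256}$. Take a $\frac12$-net of the unit sphere with at most $5^n$ points and scale it by $2$. Its convex hull contains the unit ball, and the sum in (R2) is convex in $\vec u$. So (R2) fails with probability at most $5^n\euler^{-cM/256}\le\delta/2$.
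\end{proof}

\subsection{Cuts That Tolerate Outliers}
Suppose that $\vec x$ violates a set $V$ of $M$ reports, and that an unknown payoff $\vec z$ satisfies nearly all of them. Then $\tup{\vec z-\vec x,\vec a_j}>0$ for nearly all $j\in V$. We want one vector $\vec g$ with $\tup{\vec z-\vec x,\vec g}>0$. The plain sum of the $\vec a_j$ can fail, because the few negative terms may be far larger than the positive ones. We prevent this by reweighting.

Fix $V\subseteq[m]$ with $|V|=M$, and a rational $\tau\in(0,1)$. Define
\[
\psi(\lambda)=\begin{cases}\ln(\lambda/c)-\lambda/c+1&\text{if }0<\lambda\le c,\\ 0&\text{if }\lambda>c.\end{cases}
\]
This function is concave, differentiable and nonpositive, with $\psi'(\lambda)=(1/\lambda-1/c)_+$. For weights $\rho_j\in\{1,\frac12,\frac14,\dots\}$, $j\in V$, let
\[
A=\tau I+\frac1M\sum_{j\in V}\rho_j^2\,\vec a_j\vec a_j^T,\qquad
\ell_j=\rho_j^2\,\vec a_j^T\psi'(A)\,\vec a_j.
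\]
The score $\ell_j\ge0$ measures the influence of report $j$ in the directions where $A$ is small. The matrix $\psi'(A)$ is the positive part of the rational symmetric matrix $A^{-1}-I/c$, so estimates $\tilde\ell_j$ with $|\tilde\ell_j-\ell_j|\le1$ can be computed in polynomial time.

The procedure $\textsc{Reweight}(V,k,\tau)$ starts with all weights equal to $1$. It then repeatedly computes the estimates and applies the first of these rules that fits:
\begin{enumerate}[(a)]
\item if some $j$ has $\rho_j<1$ and $\tilde\ell_j\le5k$, double one such $\rho_j$;
\item if some $j$ has $\tilde\ell_j\ge73k$, halve one such $\rho_j$;
\item stop, and return $\vec g=\sum_{j\in V}\rho_j\vec a_j$.
\end{enumerate}

\begin{lemma}\label{lem:weights}
If the sample is $k$-regular, then $\textsc{Reweight}(V,k,\tau)$ stops after at most $M\ln\frac1\tau$ updates. When it stops, at least $M/2$ weights equal $1$, and $\ell_j\le74k$ for all $j\in V$.
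\end{lemma}
\begin{proof}
We claim that at least $M/2$ weights equal $1$ at all times. Whenever this holds, (R1) implies that at most $k$ of the eigenvalues $\lambda_i$ of $A$ are smaller than $c$. Therefore
\[
\sum_{j\in V}\ell_j=M\tr\big(\psi'(A)(A-\tau I)\big)\le M\sum_i(1-\lambda_i/c)_+\le Mk.
\]
Rule (a) preserves the claim. Rule (b) is used only if every $j$ with $\rho_j<1$ has $\ell_j>4k$. There are then at most $M/4$ such indices, and at most $M/4+1\le M/2$ after the update. This proves the claim.

Now consider the potential
\[
\Psi=M\tr\psi(A)+36k\sum_{j\in V}\log_2\frac1{\rho_j}.
\]
Doubling $\rho_j$ adds $\frac3M\rho_j^2\vec a_j\vec a_j^T$ to $A$, and happens only if $\ell_j\le6k$. By Klein's inequality it changes $\Psi$ by at most $3\ell_j-36k\le-18k$. Halving $\rho_j$ subtracts $\frac{3}{4M}\rho_j^2\vec a_j\vec a_j^T$, and happens only if $\ell_j\ge72k$. It changes $\Psi$ by at most $-\frac34\ell_j+36k\le-18k$.

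Initially $\Psi\le0$. At all times, at most $k$ eigenvalues contribute to $\tr\psi(A)$. Each is at least $\tau$ and so contributes at least $\ln\tau$. Thus $\Psi\ge-Mk\ln\frac1\tau$, which bounds the number of updates. At the end rule (b) does not apply, so $\ell_j\le74k$ for all $j$.
\end{proof}

With these weights, no small set of reports can outweigh the others in any direction of interest.

\begin{lemma}\label{lem:cut}
Suppose that the sample is $k$-regular. Let $\gamma\in(0,1)$ be rational, and let $\vec g$ be the output of $\textsc{Reweight}(V,k,\tau)$ for $\tau=\gamma^2/4$. If $\vec u\ne\vec 0$ satisfies $\tup{\vec u,\vec a_j}\ge\gamma\|\vec u\|$ for all but at most $M/(20000k)$ indices $j\in V$, then $\tup{\vec u,\vec g}>0$.
\end{lemma}
\begin{proof}
For sequences indexed by $V$ we use the averaged norms $|f|_1=\frac1M\sum_j|f_j|$ and $|f|_2=(\frac1M\sum_jf_j^2)^{1/2}$. Take the final weights, and let
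\[
f_j=\rho_j\tup{\vec u,\vec a_j},\qquad s=\sqrt{\vec u^TA\vec u}=\sqrt{|f|_2^2+\tau\|\vec u\|^2}.
\]
At least $M/4$ indices have both $\rho_j=1$ and $\tup{\vec u,\vec a_j}\ge\gamma\|\vec u\|$. Hence $|f|_2^2\ge\tau\|\vec u\|^2>0$, and $s\le2|f|_2$. Our aim is to bound $|f|_2$ in terms of $|f|_1$.

Write $\vec u=\vec u'+\vec u''$, where $\vec u'=\Pi\vec u$ and $\Pi$ projects onto the eigenvectors of $A$ with eigenvalue below $c/2$. Both $\vec u'^TA\vec u'$ and $\vec u''^TA\vec u''$ are at most $s^2$.

For $\lambda<c/2$ we have $1/\lambda\le2\psi'(\lambda)$, so $\Pi A^{-1}\Pi\preceq2\psi'(A)$. By Cauchy--Schwarz and Lemma~\ref{lem:weights},
\begin{equation}\label{eq:low}
|\rho_j\tup{\vec u',\vec a_j}|\le s\left(\rho_j^2\,\vec a_j^T\Pi A^{-1}\Pi\vec a_j\right)^{1/2}\le s\sqrt{2\ell_j}\le s\sqrt{148k}.
\end{equation}

The other part satisfies $\|\vec u''\|\le s\sqrt{2/c}$. Applying (R2) to $\vec u''/(s\sqrt{2/c})$, we can write
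\[
\tup{\vec u'',\vec a_j}=\tup{\vec u'',\vec p}+b_j+h_j,\qquad |b_j|\le s\sqrt{2k},\qquad|h|_2\le s/4.
\]
To bound the constant term, take root mean squares over the indices with $\rho_j=1$. There are at least $M/2$ of them, so the root mean square of $\tup{\vec u'',\vec a_j}$ is at most $\sqrt2\,s$, and that of $h_j$ is at most $\sqrt2\,s/4$. The triangle inequality gives
\begin{equation}\label{eq:mean}
|\tup{\vec u'',\vec p}|\le\sqrt2\,s+s\sqrt{2k}+\sqrt2\,s/4\le3.2\,s\sqrt k.
\end{equation}

Combining \eqref{eq:low}, \eqref{eq:mean} and the bound on $b_j$, we have $f_j=r_j+\rho_jh_j$ with $|r_j|\le17s\sqrt k$. Multiply by $f_j$ and average over $V$:
\[
|f|_2^2\le17s\sqrt k\,|f|_1+\tfrac s4|f|_2\le34\sqrt k\,|f|_2\,|f|_1+\tfrac12|f|_2^2.
\]
Thus $|f|_2\le68\sqrt k\,|f|_1$. At most $M/(20000k)$ of the $f_j$ are negative, so by Cauchy--Schwarz,
\[
\frac{\tup{\vec u,\vec g}}{M}=|f|_1-\frac2M\sum_{j:f_j<0}|f_j|\ge|f|_1-\frac{2|f|_2}{\sqrt{20000k}}\ge\left(1-\frac{136}{\sqrt{20000}}\right)|f|_1>0.\qedhere
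\]
\end{proof}

\subsection{The Algorithm}
We now use these cuts in the ellipsoid method.

\begin{lemma}\label{lem:algorithm}
There is a deterministic polynomial-time algorithm that, given $\eps$, $\theta$ and the reports, outputs a set $J\subseteq[m]$ with $|J|\ge m-M$ and the following property. If the sample is $k$-regular and $H\subseteq[m]$ omits at most $M/(20000k)$ indices, then $\val(J)\le\val(H)$.
\end{lemma}
\begin{proof}
After multiplying by a common denominator, we may assume that the $y_j$ are integers in $[0,R]$, with $R\ge1$. Every optimal solution of \eqref{lp} then lies in $[0,R]^n$. By Cramer's rule, the value of \eqref{lp} is a fraction with denominator at most $n^n$. Two distinct values therefore differ by at least $n^{-2n}$. Set
\[
\zeta=\frac{n^{-2n}}{2n},\qquad\gamma=\frac{\zeta}{n(R+1)},\qquad\tau=\frac{\gamma^2}{4}.
\]

The algorithm keeps a list of candidate sets, which initially contains only $[m]$. For each $k=1,\dots,M$, it runs the ellipsoid method on a ball containing the box $[0,R+1]^n$, with $\omega=\zeta^n/2$. It answers a query $\vec x$ as follows.
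\begin{enumerate}
\item If $\vec x$ is outside the box, return the inward normal of a violated box constraint.
\item Otherwise, if $\vec x$ violates fewer than $M$ reports, add the set of reports that it satisfies to the list, and return $(-1,\dots,-1)$.
\item Otherwise, let $V$ consist of the first $M$ reports that $\vec x$ violates, and return the output of $\textsc{Reweight}(V,k,\tau)$. Abandon this value of $k$ if the procedure exceeds $M\lceil\log_2\frac1\tau\rceil$ updates or outputs $\vec 0$.
\end{enumerate}
Finally, it outputs a listed set $J$ of least value. Every listed set has size at least $m-M$. The limit on updates keeps all weights, and hence all answers, of polynomial bit length. So the algorithm runs in polynomial time on every input.

Let $k$ and $H$ be as in the statement. If $k>M$ then $H=[m]$, which is on the list. Otherwise consider the run for this $k$, and the cube $K=\vec x^H+[\zeta,2\zeta]^n$. It lies in the box and has volume $\zeta^n>\omega$.

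Answers of the first kind satisfy $\tup{\vec g,\vec z-\vec x}\ge0$ for all $\vec z\in K$. Consider an answer of the third kind, and let $\vec z\in K$ and $j\in V\cap H$. Since $y_j>x(S_j)\ge0$, the coalition $S_j$ is nonempty, so $z(S_j)\ge y_j+\zeta$. Hence
\[
\tup{\vec z-\vec x,\vec a_j}>\zeta\ge\gamma\|\vec z-\vec x\|.
\]
This holds for all but at most $M/(20000k)$ indices of $V$, and in particular $\vec z\ne\vec x$. By Lemmas~\ref{lem:weights} and~\ref{lem:cut}, the procedure stops within the limit, and $\tup{\vec g,\vec z-\vec x}>0$. So the run is never abandoned.

By the guarantee of the ellipsoid method, some answer cuts off a point $\vec z\in K$, and that answer must be of the second kind. Its query $\vec x$ and the set $J'$ that it adds to the list satisfy
\[
\val(J')\le x(N)<z(N)\le\val(H)+2n\zeta=\val(H)+n^{-2n}.
\]
Distinct values differ by at least $n^{-2n}$, so $\val(J)\le\val(J')\le\val(H)$.
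\end{proof}

It remains to combine the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute $J$ by Lemma~\ref{lem:algorithm}, and output $\vec x^*=\vec x^J$.

For $C$ large enough, $2\cdot9^n\euler^{-\eps m/32}\le\delta$ and $\eta\le\eps/2$. By Lemma~\ref{lem:discard}, with probability at least $1-\delta$, the payoff $\vec x^*$ violates a fresh report with probability at most $\eps/2$. That report is wrong with probability at most $\eps/2$, which proves (i).

If all reports are correct, then $x^*(N)=\val(J)\le\pay_0(\cG,\cD)\le v(N)+\CoS(\cG)$, which proves (ii).

For (iii), let $k$ be the least integer satisfying \eqref{eq:k}, so that $k=O\big((\kappa+\ln\frac2{\theta\eps})/\theta\big)$. By Lemma~\ref{lem:regular}, the sample is $k$-regular with probability at least $1-\delta$. Before sampling, fix an $\eta$-probably stable payoff $\vec z$ with $z(N)=\pay_\eta(\cG,\cD)$. Let $H$ be the set of reports that $\vec z$ satisfies. Each index is missing from $H$ independently with probability at most $2\eta$. Markov's inequality applied to $\euler^{m-|H|}$ gives
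\[
\Pr[m-|H|>5\eta m]\le\euler^{2(\euler-1)\eta m-5\eta m}\le\euler^{-\eta m}.
\]
For $C$ large enough, $5\eta m\le320\eta M/\eps\le M/(20000k)$. So with probability at least $1-\delta-\euler^{-\eta m}$, Lemma~\ref{lem:algorithm} applies to $H$, and
\[
x^*(N)=\val(J)\le\val(H)\le z(N)=\pay_\eta(\cG,\cD).\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} enlarges the class of games that are guaranteed to be PAC stabilized without a subsidy. The core need not be nonempty; it is enough that some division of $v(N)$ is $\eta$-probably stable. The saving can be arbitrarily large. Fix $\eps$, let $\cD$ be uniform, and take a set $T$ of $\max\{3,\lceil\log_2\frac1\eta\rceil\}$ players that includes $1$ and $2$. Let $v(S)=|S|+L$ if $S\cap T=\{1,2\}$, and $v(S)=|S|$ otherwise. Paying $1$ to everyone is $\eta$-probably stable, so for large $n$ our algorithm pays at most $v(N)=n$ with high probability. But $\eta$ does not depend on $n$, so $n$ or more samples almost certainly include a coalition worth more than $L$. Any algorithm that satisfies all of its samples then pays more than $L$, and $L$ is arbitrary.

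\section{Hardness for Correlated Coalitions}\label{sec:hard}
When $\eps$ and $\kappa$ are constants, Theorem~\ref{thm:main} achieves a constant $\eta$. We now show that this is impossible for general distributions. We use the following theorem of Guruswami and Raghavendra~\cite{gr}. For every constant $\xi>0$, given a multiset of labeled points of the hypercube, it is $\NP$-hard to distinguish the case where some halfspace classifies a $1-\xi$ fraction correctly from the case where none classifies more than a $\frac12+\xi$ fraction correctly.

\begin{theorem}\label{thm:hard}
Fix constants $0<\eta\le\eps<\frac12$ and $\alpha\in(0,1]$. Suppose that a randomized algorithm, running in time polynomial in $n$ and the bit length of the values, does the following for all monotone games and all $\cD$ with $\kappa_{1/2}(\cD)\le n^\alpha$. From correct reports, it outputs with probability at least $\frac23$ an $\eps$-probably stable payoff of total at most $\max\{v(N),\pay_\eta(\cG,\cD)\}$. Then $\NP=\RP$.
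\end{theorem}
\begin{proof}
Choose $\xi<\min\{\eta,\frac12-\eps\}$, and view the labeled points as subsets of $[d]$. Take $n$ polynomial in $d$ with $n^\alpha\ge d+2$, and let $L=(d+2)!$. Define a monotone game by $v(\emptyset)=0$, $v(N)=Ln$, and $v(S)=L|S|+1$ for all other $S$.

To sample from $\cD$, pick a random labeled set $T\subseteq[d]$. Form $W$ by adding to $T$ the player $n-1$, and each of the players $d+1,\dots,n-2$ independently with probability $\frac12$. Output $S=W$ if the label is positive, and $S=N\setminus W$ if it is negative. The coalition $S$ is never $\emptyset$ or $N$. Its restriction to $\{d+1,\dots,n-2\}$ is uniform, so $\kappa_{1/2}(\cD)\le(d+2)\ln2\le n^\alpha$.

Suppose that some halfspace classifies a $1-\xi$ fraction of the points correctly. By scaling and Cramer's rule, there are $w_1,\dots,w_d,t$ of absolute value at most $(d+1)!$ such that, among these points, $w(T)-t\ge1$ for the positive ones and $w(T)-t\le-1$ for the negative ones. Let
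\[
\vec z=(w_1,\dots,w_d,\,0,\dots,0,\,-t,\ t-w([d])),\qquad x_i=L+z_i.
\]
Then $\vec x\ge\vec 0$, $z(N)=0$ and $z(W)=w(T)-t$. So $z(S)\ge1$, that is, $x(S)\ge v(S)$, whenever $T$ is one of these points. Hence $\pay_\eta(\cG,\cD)\le Ln=v(N)$.

Conversely, let $\vec x$ be $\eps$-probably stable with $x(N)\le Ln$, and put $z_i=x_i-L$, so that $z(N)\le0$. If $S$ does not block $\vec x$, then $z(S)\ge1$. For a positive label this says $z(W)\ge1$, and for a negative label it gives $z(W)=z(N)-z(S)\le-1$. So the sign of $z(W)$ equals the label with probability at least $1-\eps$. Fixing the best choice of the randomly added players, we obtain a halfspace with weights $z_1,\dots,z_d$ that classifies a $1-\eps$ fraction of the points correctly.

To decide the instance, run the algorithm, form $z_1,\dots,z_d$ from its output, and try all thresholds. Accept if one of them classifies at least a $1-\eps$ fraction correctly. In the first case of the promise we accept with probability at least $\frac23$. In the second we never accept, since $1-\eps>\frac12+\xi$.
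\end{proof}

\section{Discussion}
For uniformly random coalitions, our value of $\eta$ is within a factor $O(\log\frac2\eps)$ of the ideal $\eta=\eps$. We do not know whether this factor can be removed in polynomial time. It cannot be removed from Lemma~\ref{lem:cut} by choosing a better vector $\vec g$. To see this, consider the coalitions that contain exactly one of the first $d$ players, which have probability $d2^{-d}$. For $i\le d$, let $\vec u_i$ have entry $1-d$ at $i$, entry $1$ at the other first $d$ players, and $0$ elsewhere. Each $\vec u_i$ has positive inner product with all but a $1/d$ fraction of these coalitions. The $\vec u_i$ sum to zero, so no $\vec g$ has positive inner product with all of them.

The right dependence on the distribution is also open. Theorem~\ref{thm:hard} shows that some dependence is needed, but not that it must be linear in $\kappa$. When $\kappa$ is of order $n$, repeated sampling beats our bound by a logarithmic factor. Distributions over very small coalitions, such as the edges of a graph, are far from balanced, and seem to require different ideas.

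Finally, our proof uses the distribution only through conditions (R1) and (R2). Establishing them for other models of coalition formation, such as players who influence one another along a network, would extend Theorem~\ref{thm:main} to those models.

\end{document}
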